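\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{prf}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Sharp perturbation thresholds for the fixed-rank case of unconstrained ($-$1,1)-quadratic fractional optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonnegative ratio of two quadratic functions can be minimized over $\{-1,1\}^n$ in polynomial time when both matrices have fixed rank and diagonals of suitable signs. We determine how far this survives when the rank is only approximately fixed. Let the matrix of the parametric subproblem be $L+E$, where $L\preceq0$ has fixed rank $r$ and $E$ is any symmetric matrix with $|E_{ij}|\le\eps\sqrt{L_{ii}L_{jj}}$. We show that an exact minimizer can be found in polynomial time, without knowing $L$, if $\eps<1/(\pi r)$, and that the problem is NP-hard if $r\ge3$ and $\eps\ge1/(\pi(r-2))$. If the diagonal entries are within a polynomial factor of each other, the threshold is exactly $\eps=1$. If $L$ merely has a nonpositive diagonal, the problem is polynomial for $\eps<1/(24r)$. We also find the exact threshold of every hereditary class of matrices with bounded entries. It is a Ramsey-type quantity that does not involve the rank.
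\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the minimization of a ratio of quadratic functions of sign variables,
\begin{eqnarray*}
{\rm (P)}~~&\min& \frac{x^TAx+2c_A^Tx+\alpha}{x^TBx+2c_B^Tx+\beta}\\
&{\rm s.t.}& x\in\{-1,1\}^n.
\end{eqnarray*}
The data are rational, and $A$ and $B$ are symmetric. Throughout, the denominator is positive on $\{-1,1\}^n$ and the optimal value $\delta^*$ is nonnegative.\footnote{Once the signs of the diagonals are prescribed, $\delta^*\ge0$ is a real restriction: minimizing $-1/((w^Tx)^2+1)$ solves the partition problem.} Ratios of this kind occur in image segmentation \cite{SM}.

The standard tool for such problems is the Newton-Dinkelbach method. Dadush et al.\ \cite{DKNV} proved that its look-ahead version minimizes a linear ratio over a subset of $\{0,1\}^p$ in $O(p\log p)$ iterations. Yang and Xia \cite{YX} derived the bound $O(n^2\log n)$ for quadratic ratios. The complexity of (P) therefore rests on that of a quadratic subproblem.

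\subsection{Fixed rank and approximately fixed rank in ($-$1,1)-quadratic programming}
The subproblem has the form
\begin{eqnarray*}
{\rm (QP)}~~&\min& q(x)=x^TQx+2c^Tx\\
&{\rm s.t.}& x\in\{-1,1\}^n.
\end{eqnarray*}
It includes max-cut and is NP-hard \cite{GJ}. Allemand et al.\ \cite{AFLS} solved it in polynomial time for $c=0$ and $Q\preceq0$ of fixed rank. Further fixed-rank cases are given in \cite{CKM,HCR}. We start from the following two results, in which the spectral decompositions are part of the input.

\begin{proposition}[\cite{BN}]\label{BN}
Problem {\rm (QP)} with $c=0$ is polynomially solvable if $Q$ has fixed rank and $Q_{ii}>0$ for only $O(\log n)$ indices.
\end{proposition}

\begin{proposition}[\cite{YX}]\label{YX}
Let $c_A=c_B=0$, and let $A$ and $B$ have fixed ranks $r_a$ and $r_b$. If $A_{ii}\le0\le B_{ii}$ for all $i$, then {\rm (P)} takes time $O(n^{r_a+r_b+1}\log^2n)$. Allowing $O(\log n)$ exceptional indices keeps the time polynomial.
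\end{proposition}

An arbitrarily small error in the entries can destroy the rank hypothesis. For approximately low-rank matrices, Stevens et al.\ \cite{SLS} and Soltanalian and Mousavi \cite{SoM} solve a low-rank truncation and bound the loss in objective value. We ask whether the perturbed problem itself can be solved exactly, and for how large a perturbation. We know of no earlier result of this kind for worst-case perturbations. We measure the error in a way that is invariant under rescaling rows and columns.

\begin{definition}\label{close}
A symmetric matrix $Q$ is \emph{$(r,\eps)$-close} if $Q=L+E$, where $L$ is real symmetric of rank at most $r$ and, for some $\sigma\ge0$,
\[
L_{ii}=-\sigma_i^2,\qquad |E_{ij}|\le\eps\sigma_i\sigma_j\qquad\text{for all }i,j.
\]
It is \emph{concavely $(r,\eps)$-close} if in addition $L\preceq0$.
\end{definition}

The matrix $E$ may have full rank and may change the minimizer completely. Let $\kappa(Q)$ be the ratio of the largest to the smallest nonzero $|Q_{ii}|$. For fixed $r\ge1$ and $\eps$ we prove the following about (QP). The bounds containing $r-2$ require $r\ge3$.
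\begin{center}
\begin{tabular}{lll}
\toprule
Hypothesis & Polynomial for & NP-hard for\\
\midrule
$L\preceq0$ & $\eps<1/(\pi r)$ & $\eps\ge1/(\pi(r-2))$\\
$L_{ii}\le0$ & $\eps<1/(24r)$ & $\eps\ge1/(\pi(r-2))$\\
$L\preceq0$, $\kappa(Q)=n^{O(1)}$ & $\eps<1$ & $\eps>1$\\
\bottomrule
\end{tabular}
\end{center}
The algorithms are deterministic and receive only $Q$ and $c$. Time is measured in bit operations. The degrees of the polynomials are large, so for $\eps=0$ the earlier algorithms remain faster.

Section 2.1 reduces (P) to (QP). Sections 2.2 and 2.3 give a polynomial case with no rank hypothesis, the last line of the table, and the threshold of every hereditary class. Sections 2.4 and 2.5 prove the first two lines. Section 2.6 returns to (P), and Section 3 concludes.

\section{Polynomially solvable cases of {\rm (P)} and their limits}
\subsection{\textbf{The Newton-Dinkelbach reduction}}
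The value $\delta^*$ is the root of the strictly decreasing function
\[
f(\delta)=\min_{x\in\{-1,1\}^n}\left\{x^T(A-\delta B)x+2(c_A-\delta c_B)^Tx+\alpha-\delta\beta\right\},
\]
and a minimizer at $\delta^*$ solves (P). The look-ahead method starts at the objective value of a feasible point. From $\delta^i$ it computes the Newton point $\delta$, which is again the objective value of a feasible point. It moves to $2\delta-\delta^i$ if $f$ is negative there, and to $\delta$ otherwise.

\begin{lemma}[\cite{DKNV,YX}]\label{newton}
The look-ahead method reaches $\delta^*$ in $O(n^2\log n)$ iterations.
\end{lemma}

This covers linear terms, since homogenizing with one more sign variable does not change $f$. We have $f(\delta)>0$ for $\delta<0$, so negative trial points need no evaluation. Each trial point is a combination of $O(n^2\log n)$ objective values with coefficients $\pm1,\pm2$, and thus has polynomial size. Hence it suffices to solve (QP) for $Q=A-\delta B$ with $\delta\ge0$.

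We fix some notation for (QP). For $\mu\ge0$, write $\|d\|_\mu=\sum_i\mu_i|d_i|$ and $\mu(F)=\sum_{i\in F}\mu_i$. Put $[n]=\{1,\dots,n\}$ and $\sign(0)=1$. Suppose that all $Q_{ii}\le0$, and let $x^*$ be optimal. Since $q$ is concave in each coordinate, $x^*$ also minimizes $q$ over the box $[-1,1]^n$. To a point $x$ of the box we associate the \emph{move} $d=(x^*-x)/2$. Thus $d$ is a move if and only if $0\le x_i^*d_i\le1$ for all $i$. Set
\[
\lambda_i=-x_i^*(Qx^*+c)_i,\qquad\Lambda(d)=\sum_i\lambda_i|d_i|.
\]
For every move,
\begin{equation}\label{opt}
\tfrac14\,(q(x)-q(x^*))=\Lambda(d)+d^TQd\ \ge\ 0.
\end{equation}
Flipping one coordinate gives $\lambda_i\ge-Q_{ii}\ge0$.

\subsection{\textbf{A polynomially solvable case with no rank hypothesis}}
\begin{definition}
Let $s\ge2$ and $0<\gamma\le1$. A symmetric matrix $Q$ is \emph{$(s,\gamma)$-attractive} with weights $\mu>0$ if the numbers $M_{ij}=Q_{ij}/(\mu_i\mu_j)$ satisfy $|M_{ij}|\le1$ and $M_{ii}\le-\gamma$, and every set of $s$ indices contains a pair $i\ne j$ with $M_{ij}\le-\gamma$.
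\end{definition}

In this subsection $s$ and $\gamma$ are fixed, $\gamma$ is rational, and $Q$ is $(s,\gamma)$-attractive with given rational weights. Put $\theta=(\gamma/4)^{2s}$ and $\dist(x,z)=\|x-z\|_\mu/2$. The first lemma says that few variables are nearly undecided at an optimum. It uses the neighborhood argument of Ramsey theory, cf.\ \cite{EH}.

\begin{lemma}\label{growth}
Every move satisfies $\Lambda(d)\ge\theta\|d\|_\mu^2$.
\end{lemma}
\begin{prf}
Let $d\neq0$ and $y_i=\mu_i|d_i|$. Choose a set $S$ on which $x^*$ is constant and $y(S)\ge\|d\|_\mu/2$. For $i\in S$ let $S_i=\{j\in S:M_{ij}>-\gamma\}$, so that $i\notin S_i$. As long as some $i\in S$ has $y(S_i)\ge(\gamma/4)y(S)$, replace $S$ by $S_i$. The chosen indices, together with any index of the current set, have $M_{ij}>-\gamma$ pairwise. So there are at most $s-2$ replacements. For the final set, the restriction $d_S$ of $d$ to $S$ is a move, and
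\[
d_S^TQd_S=\sum_{i,j\in S}M_{ij}y_iy_j\le\Big(\frac\gamma4-\gamma\Big(1-\frac\gamma4\Big)\Big)y(S)^2\le-\frac\gamma2\,y(S)^2.
\]
By (\ref{opt}), $\Lambda(d)\ge\Lambda(d_S)\ge(\gamma/8)(\gamma/4)^{2s-4}\|d\|_\mu^2\ge\theta\|d\|_\mu^2$.
\end{prf}

The next lemma is a form of the weak regularity lemma of Frieze and Kannan \cite{FK}. We include a proof because we need a deterministic weighted version.

\begin{lemma}\label{net}
Fix a rational $\eta>0$. Given $F\subseteq[n]$, one can compute in polynomial time a set $\mathcal N$, of size bounded in terms of $\eta$ alone, such that every $x\in\{-1,1\}^F$ has some $h\in\mathcal N$ with $\|Q_{FF}x-h\|_1\le\eta\mu(F)^2$.
\end{lemma}
\begin{prf}
Let $F\ne\emptyset$, $\xi=\eta/2$ and $p_i=\mu_i/\mu(F)$. Use the inner product $\langle u,v\rangle=\sum_{i\in F}p_iu_iv_i$ and its norm. The columns $M_j$ of $M_{FF}$ have norm at most 1. Start with $R_j=M_j$. While some $v\in\{R_j\}$ satisfies
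\[
\sum_jp_j\langle v,R_j\rangle^2>\xi^4\|v\|^2,
\]
subtract from each $R_j$ its projection on $v$. Each step lowers $\sum_jp_j\|R_j\|^2\le1$ by more than $\xi^4$. So at most $\xi^{-4}$ vectors are chosen. They are orthogonal, and at the end $R_j$ is the component of $M_j$ orthogonal to their span $V$. By the Cauchy-Schwarz inequality and the stopping rule,
\[
\Big\|\sum_jp_jx_jR_j\Big\|^2\le\sum_{j,l}p_jp_l|\langle R_j,R_l\rangle|\le\xi^2.
\]
Thus $u=\sum_jp_jx_jM_j$ is within $\xi$ of the unit ball of $V$. Rescale the chosen vectors rationally to have norms in $[1,2]$. A grid in this basis gives a $\xi$-net of that ball of bounded size. For each grid point $u'$, put $h=(\mu_i\mu(F)u'_i)_{i\in F}$ in $\mathcal N$. Since $(Q_{FF}x)_i=\mu_i\mu(F)u_i$, the grid point nearest to $u$ gives
\[
\|Q_{FF}x-h\|_1=\mu(F)^2\sum_ip_i|u_i-u_i'|\le2\xi\mu(F)^2.
\]
\end{prf}

We now fix the clearly decided variables and guess the gradient on the others. Karpinski and Schudy \cite{KS} use steps of this kind in approximation schemes for dense problems. Here Lemma \ref{growth} lets us repeat the step until the error is zero.

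Fix a rational $\rho\in(0,1)$ and let $\eta=\theta^3\rho^2/16$. Given $z\in[-1,1]^n$ and $m>0$, define
\[
F=\{i:|(Qz+c)_i|\le2\mu_im\},\qquad\bar z_i=-\sign(Qz+c)_i\quad(i\notin F).
\]
Let $H$ be the face of the box on which $x_i=\bar z_i$ for all $i\notin F$. For $h\in\mathcal N$, let $z^h$ be the vertex of $H$ with
\[
z_i^h=-\sign\Big(h_i+c_i+\sum_{j\notin F}Q_{ij}\bar z_j\Big)\qquad(i\in F).
\]
The list $Z_\rho(z,m)=\{z^h:h\in\mathcal N\}$ has bounded size and is computable in polynomial time.

\begin{lemma}\label{zoom}
Suppose that $\dist(z,x^*)\le m$. Then $x^*\in H$, the move of every point of $H$ satisfies $\Lambda(d)\le4m\|d\|_\mu$, and some $z'\in Z_\rho(z,m)$ has $\dist(z',x^*)\le\rho m$.
\end{lemma}
\begin{prf}
We have $|(Qz-Qx^*)_i|\le2\mu_im$. So for $i\notin F$ the number $(Qx^*+c)_i$ is nonzero and has the sign of $(Qz+c)_i$, and $\lambda_i\ge0$ forces $x_i^*=\bar z_i$. For $i\in F$ we get $\lambda_i\le4\mu_im$. This proves the first two claims. Lemma \ref{growth}, applied to the move that flips $F$, now gives $\mu(F)\le4m/\theta$.

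Take the $h$ that Lemma \ref{net} provides for $x_F^*$. If $z_i^h\ne x_i^*$, then $\lambda_i\le|(Q_{FF}x_F^*-h)_i|$. Summing over these $i$ and using Lemma \ref{growth} again,
\[
\theta\dist(z^h,x^*)^2\le\eta\mu(F)^2\le\theta\rho^2m^2.
\]
\end{prf}

\begin{algorithm}[H]
\caption{Solving (QP) for an attractive matrix.}
\textbf{Input:} $Q$, $c$ and the weights $\mu$.\\
\textbf{Output:} An optimal solution.
\begin{algorithmic}[1]
\State $Z\leftarrow\{0\}$, $m\leftarrow\mu([n])$
\While{$m\ge\min_i\mu_i$}
\State $Z\leftarrow\bigcup_{z\in Z}Z_{1/2}(z,m)$, $m\leftarrow m/2$
\EndWhile
\State \textbf{return} a point of $Z$ with the least value of $q$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{attr}
For fixed $s$ and $\gamma$, Algorithm 1 solves {\rm (QP)} with an $(s,\gamma)$-attractive matrix in time polynomial in the input size and in $\mu([n])/\min_i\mu_i$.
\end{theorem}
\begin{prf}
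By Lemma \ref{zoom}, $Z$ always contains a point within distance $m$ of $x^*$. At the end this point is a vertex and $m<\min_i\mu_i$, so it equals $x^*$. There are at most $1+\log_2(\mu([n])/\min_i\mu_i)$ rounds, and each multiplies $|Z|$ by at most a constant.
\end{prf}

\subsection{\textbf{The threshold for entries of comparable size}}
In the algorithmic statements we may take $\eps$ rational, by increasing it slightly. If $Q$ is concavely $(r,\eps)$-close with $\eps<1$ and $Q_{ii}=0$, then row $i$ vanishes. We set such a variable to $-\sign(c_i)$ and delete it.

\begin{lemma}\label{weights}
Let $\eps<1$, and let $Q$ be concavely $(r,\eps)$-close with no zero row. Then $Q$ is $(s,\gamma)$-attractive, where $s$ and $\gamma$ depend only on $r$ and $\eps$. The weights can be computed from $Q$ in polynomial time and satisfy $\max_i\mu_i\le2\sqrt{\kappa(Q)}\min_i\mu_i$.
\end{lemma}
\begin{prf}
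Let $\mu_i$ be the power of 2 with $2|Q_{ii}|\le(1-\eps)\mu_i^2<8|Q_{ii}|$. Since $(1-\eps)\sigma_i^2\le|Q_{ii}|\le2\sigma_i^2$, we have $2\sigma_i^2\le\mu_i^2\le16\sigma_i^2/(1-\eps)$. Write $L_{ij}=-\sigma_i\sigma_jv_i^Tv_j$ with unit vectors $v_i\in\mathbb R^r$. Then $|Q_{ij}|\le2\sigma_i\sigma_j\le\mu_i\mu_j$. If $v_i^Tv_j\ge(1+\eps)/2$, in particular if $i=j$, then
\[
Q_{ij}\le-\frac{1-\eps}{2}\,\sigma_i\sigma_j\le-\frac{(1-\eps)^2}{32}\,\mu_i\mu_j.
\]
By compactness of the sphere, there is an $s=s(r,\eps)$ such that any $s$ unit vectors include such a pair.
\end{prf}

\begin{theorem}\label{one}
Fix $r\ge1$ and consider {\rm (QP)} with $Q$ concavely $(r,\eps)$-close. For fixed $\eps<1$ it is solvable in time polynomial in the input size and $\kappa(Q)$. For fixed $\eps>1$ it is NP-hard, even if $\kappa(Q)=1$.
\end{theorem}
\begin{prf}
The first claim follows from Lemma \ref{weights} and Theorem \ref{attr}. For the second, let $G$ be the adjacency matrix of a graph and let $0<\eta\le\eps-1$ be rational. Then $Q=\eta G-I$ is concavely $(1,\eps)$-close, with all $L_{ij}=-1$, and the minimizers of $x^TQx$ are the maximum cuts.
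\end{prf}

Attractiveness accounts for every polynomial case that is stable in the following sense. Let $\mathcal C$ be a class of symmetric matrices with entries in $[-1,1]$. Assume that it has members of every order and is hereditary, that is, closed under taking principal submatrices. Let $t(\mathcal C)\in[-1,1]$ be the supremum of the numbers $t$ such that every sufficiently large member has an off-diagonal entry at most $-t$. Let ${\rm QP}(\mathcal C,\eps)$ be (QP) restricted to matrices whose off-diagonal entries are within $\eps$ of those of some member.

\begin{theorem}\label{hered}
${\rm QP}(\mathcal C,\eps)$ is polynomially solvable if $0\le\eps<t(\mathcal C)$, and NP-hard if $\eps>\max\{t(\mathcal C),0\}$.
\end{theorem}
\begin{prf}
In the first case choose a rational $\gamma>0$ with $\eps+2\gamma<t(\mathcal C)$. Divide the objective by 2 and reset the diagonal to $-1$, which adds a constant. By heredity, the resulting matrix is $(s,\gamma)$-attractive with unit weights, for some $s$ depending only on $\mathcal C$, $\eps$ and $\gamma$. Theorem \ref{attr} applies.

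In the second case choose $t>\max\{t(\mathcal C),0\}$ and a rational $\eta>0$ with $t+2\eta\le\eps$. Arbitrarily large members have all off-diagonal entries in $[-t,1]$. Split this range into finitely many intervals of positive length at most $\eta$. By Ramsey's theorem and heredity, one interval $J$ contains all off-diagonal entries of some member of each order. There is a rational $a\ge0$ within $t+\eta$ of every point of $J$. So every matrix with off-diagonal entries within $\eta$ of $a$ is admissible. In particular, for an adjacency matrix $G$ of order $p$, the objective
\[
a\Big(\sum_iy_i+\sum_iz_i\Big)^2+\eta\,(y^TGy+z^TGz),\qquad y,z\in\{-1,1\}^p,
\]
is an instance. Taking $z=-y$ shows that its minimum is $2\eta\min_yy^TGy$, which determines the maximum cut.
\end{prf}

\begin{remark}
This explains the sign condition in Proposition \ref{BN}. A large bounded matrix of fixed rank has two nearly equal rows $i,j$, and then $Q_{ij}$ is close to $Q_{jj}$. So a diagonal at most $-t$ gives $t(\mathcal C)\ge t$. Fixed rank is not necessary: the $\pm1$ matrices whose off-diagonal $+1$ entries form a triangle-free graph have $t(\mathcal C)=1$.
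\end{remark}

\subsection{\textbf{Polynomially solvable cases with arbitrary scales}}
When $\kappa(Q)$ is exponential, Algorithm 1 may branch at polynomially many scales. We show that for small $\eps$ all this branching can be replaced by guessing a bounded number of gradient entries approximately. For an $(r,\eps)$-close matrix put
\[
\phi=\frac{2}{\pi r}\ \text{ in the concave case},\qquad\phi=\frac1{4r}\ \text{ in general}.
\]

\begin{lemma}\label{density}
For every $d\in\mathbb R^n$ there is a $w$ with $|w_i|\le|d_i|$ for all $i$ and $-w^TLw\ge\phi\|d\|_\sigma^2$.
\end{lemma}
\begin{prf}
Rescale the rows and columns of $L$ by $|d_i|$, and discard the indices with $\sigma_id_i=0$. We may then assume that all $d_i=1$ and all $\sigma_i>0$. Let $m=\sum_i\sigma_i$.

If $L\preceq0$, write $L_{ij}=-\sigma_i\sigma_jv_i^Tv_j$ as before. For a standard Gaussian vector $g\in\mathbb R^r$,
\[
\sqrt{2/\pi}\;m=\mathbb E\sum_i\sigma_i|v_i^Tg|\le\mathbb E\|g\|_2\cdot\max_{w\in\{-1,1\}^n}\Big\|\sum_iw_i\sigma_iv_i\Big\|_2.
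\]
The claim follows from $\mathbb E\|g\|_2\le\sqrt r$.

In general, let $a=m/(2r)$ and let $w$ maximize
\[
\psi(w)=-w^TLw+a\sum_i\sigma_i(1-w_i^2)
\]
over the box. On $F=\{i:|w_i|<1\}$, the second-order condition gives $-L_{FF}\preceq a\,{\rm Diag}(\sigma_F)$. So the matrix $(-L_{ij}/\sqrt{\sigma_i\sigma_j})_{i,j\in F}$ has eigenvalues at most $a$. Its rank is at most $r$ and its trace is $\sigma(F)$, whence $\sigma(F)\le ra=m/2$. Now $\psi(w)\ge\psi(0)$ gives $-w^TLw\ge am-a\sigma(F)\ge m^2/(4r)$.
\end{prf}

For the rest of this subsection we clear denominators and replace $q$ by $2^{n+2}q+\sum_{i=1}^n2^ix_i$. This preserves closeness. The new problem has a unique optimal solution $x^*$, which is optimal for the old one. Each $\lambda_i$ is now a positive integer.

\begin{lemma}\label{slab}
Fix $r$, $\eps$ and $\tau\in(0,1)$ with $2\eps(1+\tau)<\phi(1-\tau)$, and let $Q$ be $(r,\eps)$-close. In polynomial time one can list polytopes $K\subseteq[-1,1]^n$, one of which contains $x^*$ and satisfies
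\begin{equation}\label{sharp}
\Lambda(d)+d^TQd>\tau\Lambda(d)\quad\text{for the move $d$ of every }x\in K\setminus\{x^*\}.
\end{equation}
\end{lemma}
\begin{prf}
Call a move $d\ne0$ \emph{flat} if $\Lambda(d)+d^TQd\le\tau\Lambda(d)$.

\emph{Step 1: on a flat move, $L$ dominates $E$.} Write $\Lambda=\Lambda(d)$, $\ell=-d^TLd$ and $m=\|d\|_\sigma$. Flatness gives
\begin{equation}\label{flat}
0<(1-\tau)\Lambda\le\ell+\eps m^2.
\end{equation}
Take $w$ from Lemma \ref{density}. The vectors $(d\pm w)/2$ are moves. Their values of $\Lambda(\cdot)$ add up to $\Lambda$, and their values of $\|\cdot\|_\sigma$ add up to $m$. The latter fact gives
\[
|d^TEd-w^TEw|=|(d+w)^TE(d-w)|\le\eps\|d+w\|_\sigma\|d-w\|_\sigma\le\eps m^2.
\]
Adding (\ref{opt}) for the two moves and doubling, we obtain
\[
0\le2(\Lambda+d^TQd)+w^TQw-d^TQd\le2\tau\Lambda-\phi m^2+\ell+\eps m^2.
\]
With (\ref{flat}), this yields $\phi m^2\le\frac{1+\tau}{1-\tau}(\ell+\eps m^2)$. Hence $\eps m^2\le b(\ell+\eps m^2)$, where $b=\eps(1+\tau)/(\phi(1-\tau))<1/2$. Put $\zeta=(1-2b)/(1-b)>0$. Then every flat move satisfies
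\begin{equation}\label{dom}
\ell>0,\qquad\eps m^2\le(1-\zeta)\ell,\qquad\Lambda\le\frac{2\ell}{1-\tau}.
\end{equation}

\emph{Step 2: the polytopes.} Fix a rational $\xi$ with $0<\xi\le\zeta(1-\tau)/2$. We have $1\le|(Qx^*+c)_i|\le\sum_j|Q_{ij}|+|c_i|$. So $(Qx^*+c)_i$ lies in one of polynomially many intervals $\pm[(1+\xi)^k,(1+\xi)^{k+1}]$ with $k=0,1,\dots$. Call this interval $I_i$. Its length is at most $\xi\lambda_i$. For $S\subseteq[n]$ let
\[
K(S)=\{x\in[-1,1]^n:(Qx+c)_i\in I_i\text{ for all }i\in S\}.
\]
Then $x^*\in K(S)$, and the move of any point of $K(S)$ satisfies
\begin{equation}\label{orth}
|(Qd)_i|\le\xi\lambda_i/2\qquad(i\in S).
\end{equation}
We claim that for some $S$ with $|S|\le(r+2)(1+4/\zeta)^r$, no point of $K(S)$ has a flat move. Listing all sets of at most this size, with all choices of intervals, then proves the lemma.

\emph{Step 3: proof of the claim.} Start with $S_1=\emptyset$. If $K(S_k)$ has a point with a flat move, let $d^k$ be such a move with the least value of $\Lambda$. The minimum is attained, since $(1-\tau)\|d\|_1\le\max_{ij}|Q_{ij}|\,\|d\|_1^2$ keeps flat moves away from 0. Define $\Lambda_k,\ell_k,m_k$ as in Step 1.

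Let $L_i$ be column $i$ of $L$. The vectors $(x_i^*L_i,\lambda_i,\sigma_i)$ span a space of dimension at most $r+2$. By Carath\'eodory's theorem for cones, there is a vector $\tilde d^k$ with at most $r+2$ nonzero entries such that
\[
L\tilde d^k=Ld^k,\qquad\Lambda(\tilde d^k)=\Lambda_k,\qquad\|\tilde d^k\|_\sigma=m_k.
\]
Let $S_{k+1}$ be the union of $S_k$ and the support of $\tilde d^k$.

For $k<l$ we have $K(S_l)\subseteq K(S_k)$, so $\Lambda_k\le\sqrt{\Lambda_k\Lambda_l}$. By (\ref{orth}) and (\ref{dom}),
\[
|(d^k)^TLd^l|=|(\tilde d^k)^T(Q-E)d^l|\le\frac\xi2\Lambda_k+\eps m_km_l\le\Big(1-\frac\zeta2\Big)\sqrt{\ell_k\ell_l}.
\]
After $N$ steps, consider the $N\times N$ matrix with entries $-(d^k)^TLd^l/\sqrt{\ell_k\ell_l}$. It has rank at most $r$, unit diagonal, and other entries at most $1-\zeta/2$ in absolute value. We bound $N$ by the usual volume argument for perturbed identity matrices, cf.\ \cite{Alon}. The rows lie in the $\ell_\infty$ unit ball of a space of dimension at most $r$, at mutual distance at least $\zeta/2$. The open balls of radius $\zeta/4$ around them are disjoint and lie in the ball of radius $1+\zeta/4$. Thus $N\le(1+4/\zeta)^r$, and the claim follows.
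\end{prf}

\begin{theorem}\label{main}
For fixed $r$ and $\eps<1/(\pi r)$, problem {\rm (QP)} with $Q$ concavely $(r,\eps)$-close is polynomially solvable.
\end{theorem}
\begin{prf}
Since $2\eps<\phi$, Lemma \ref{slab} applies with a small rational $\tau$. Take the weights of Lemma \ref{weights}, the corresponding $\theta$, and $\rho=\tau\theta/48$. For each listed polytope $K$, start with $z=0$ and $m=\mu([n])$, and repeat the following while $m\ge\min_i\mu_i/2$.
\begin{enumerate}
\item Compute $Z_\rho(z,m)$ and its face $H$. If $K\cap H$ is empty, abandon $K$.
\item For each point of $Z_\rho(z,m)$, find by linear programming a nearest point of $K\cap H$ with respect to $\dist$.
\item Replace $z$ by one of these nearest points with the least value of $q$, and halve $m$.
\end{enumerate}
Then record $\sign(z)$. Return the best recorded vector.

There are polynomially many rounds. Each linear program is determined by $K$, $\mu$, a face and a vertex, so the sizes of the numbers do not accumulate.

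For the polytope satisfying (\ref{sharp}), we show that $\dist(z,x^*)\le m$ is maintained. By Lemma \ref{zoom}, $x^*\in K\cap H$ and some point of $Z_\rho(z,m)$ is within $\rho m$ of $x^*$. Its nearest point in $K\cap H$ has a move $d'$ with $\|d'\|_\mu\le2\rho m$. Therefore
\[
\Lambda(d')+d'^TQd'\le8\rho m^2+4\rho^2m^2\le12\rho m^2.
\]
The point selected in step 3 is at least as good. By Lemma \ref{growth}, (\ref{sharp}) and (\ref{opt}), its move $d$ satisfies
\[
\tau\theta\|d\|_\mu^2\le\tau\Lambda(d)\le12\rho m^2=\tau\theta(m/2)^2,
\]
as required. At the end $|z_i-x_i^*|<1$ for all $i$, so $x^*$ is recorded.
\end{prf}

If $L$ is indefinite, Lemma \ref{weights} is not available. Instead we use (\ref{sharp}) with $\tau=1/2$, which is a strict Minty condition. The ellipsoid method under such conditions is studied in \cite{AFSZ}. We need only the following fact \cite[Theorem 6.4.1]{GLS}: given a strong separation oracle for a nonempty rational polyhedron and a bound on the encoding length of its inequalities, a point of it can be found in oracle-polynomial time.

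\begin{theorem}\label{indef}
For fixed $r$ and $\eps<1/(24r)$, problem {\rm (QP)} with an $(r,\eps)$-close matrix is polynomially solvable.
\end{theorem}
\begin{prf}
Lemma \ref{slab} applies with $\tau=1/2$. If $K$ contains $x^*$ and satisfies (\ref{sharp}), then every $x\in K\setminus\{x^*\}$ has
\[
(Qx+c)^T(x-x^*)=2\Lambda(d)+4d^TQd>0.
\]
Answer a query $x\notin K$ by a violated inequality of $K$, and a query $x\in K$ by the vector $Qx+c$. This is a correct separation oracle for the polytope $\{x^*\}$ at every query other than $x^*$. Hence, within its polynomial time bound, the algorithm of \cite{GLS} either queries $x^*$ or outputs it. Run it for that many steps on every listed polytope, and return the best vector of $\{-1,1\}^n$ among all queries and outputs.
\end{prf}

\subsection{\textbf{NP-hardness above the threshold}}
We now show that the constant $1/\pi$ in Theorem \ref{main} cannot be improved.

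\begin{lemma}\label{sphere}
Let $r\ge3$, $\eps_0=1/(\pi(r-2))$ and $\chi>2\eps_0$. There are rational unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^{r-1}$ with sum zero such that, for all $w\in\{-1,1\}^N$,
\[
\Big\|\frac1N\sum_iw_i\omega_i\Big\|_2^2\le\chi\,(1-\bar w^2),\qquad\text{where }\bar w=\frac1N\sum_iw_i.
\]
\end{lemma}
\begin{prf}
Let $\omega$ be uniform on the unit sphere of $\mathbb R^{r-1}$, and let $W\in[-1,1]$ be any random variable defined jointly with it. Choose $R\ge0$ independent of both, so that $g=R\omega$ is standard Gaussian. The Gaussian Poincar\'e inequality gives ${\rm Var}\,R\le1$, so $(\mathbb ER)^2\ge r-2$.

Define $h\in[0,\infty]$ by $\Pr(|g_1|\le h)=|\mathbb EW|$. Among variables in $[-1,1]$ with a given mean, the correlation with $g$ in a fixed direction is largest for a threshold function in that direction. Hence
\[
\|\mathbb E[Wg]\|_2^2\le\frac2\pi e^{-h^2}=\frac2\pi\Pr(g_1^2+g_2^2>2h^2)\le\frac2\pi\big(1-(\mathbb EW)^2\big).
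\]
The last step holds because the disc of radius $\sqrt2h$ contains $[-h,h]^2$. Dividing by $(\mathbb ER)^2$ gives $\|\mathbb E[W\omega]\|_2^2\le2\eps_0(1-(\mathbb EW)^2)$.

Rational points are dense in the sphere. So for any $\xi>0$ there is a list of antipodal pairs of rational unit vectors whose empirical distribution can be coupled with $\omega$ at expected distance at most $\xi$. Put $u=\frac1N\sum_iw_i\omega_i$ and $t=1-\bar w^2$. The coupling gives $\|u\|_2\le\sqrt{2\eps_0t}+\xi$, which proves the claim for $t\ge2\eps_0$ if $\xi$ is small. Since $\sum_i\omega_i=0$, we also have $\|u\|_2\le1-|\bar w|\le t$, which proves it for $t\le2\eps_0$.
\end{prf}

\begin{theorem}\label{hard}
For fixed $r\ge3$ and $\eps\ge1/(\pi(r-2))$, problem {\rm (QP)} with $Q$ concavely $(r,\eps)$-close is NP-hard, even if $c=0$ and $L$ is given.
\end{theorem}
\begin{prf}
Choose a rational $a$ with $\eps_0<a^2<\eps_0(1+a^2)$, and apply Lemma \ref{sphere} with some $\chi\in(2\eps_0,2a^2)$. These choices depend only on $r$. Let $T$ be a large integer constant.

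Given a graph on $[p]$, create a block of variables $x_{k1},\dots,x_{kN}$ for each vertex $k$. Define
\[
L_{ki,lj}=-T^{k+l}(a^2+\omega_i^T\omega_j),\qquad
E^0_{ki,lj}=\begin{cases}-a^2T^{k+l}&\text{if }k=l,\\ \phantom{-}a^2T^{k+l}&\text{if }k\ne l.\end{cases}
\]
Then $L\preceq0$ has rank at most $r$, and $\sigma_{ki}=T^k\sqrt{1+a^2}$. Put $u_k=\frac1N\sum_ix_{ki}\omega_i$ and $t_k=1-(\frac1N\sum_ix_{ki})^2$. Up to an additive constant, $x^T(L+E^0)x/N^2$ equals
\[
\Delta(x)=2a^2\sum_kT^{2k}t_k-\Big\|\sum_kT^ku_k\Big\|_2^2.
\]
If every block is constant, then $\Delta(x)=0$. Otherwise let $k$ be the last nonconstant block. Then $t_k\ge1/N$, and since all $\|u_l\|_2\le1$,
\[
\Delta(x)\ge T^{2k}\Big(2a^2t_k-\Big(\sqrt{\chi t_k}+\frac1{T-1}\Big)^2\Big)\ge1
\]
once $T$ is large enough.

Obtain $E$ from $E^0$ by adding $\eta$ to the entries $(k1,l1)$ and $(l1,k1)$ for each edge $\{k,l\}$. Here $\eta>0$ is a rational of polynomial size with $2\eta p^2<1$ and $\eta\le\eps_0(1+a^2)-a^2$. Then $Q=L+E$ is concavely $(r,\eps_0)$-close and has polynomial encoding length. The added term is less than $1/2$ in absolute value, so every minimizer of $x^TQx$ is constant on each block. On such vectors the objective is a constant plus $2\eta\sum x_{k1}x_{l1}$, summed over the edges. A minimizer therefore gives a maximum cut.
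\end{prf}

\subsection{\textbf{Consequences for {\rm (P)}}}
\begin{lemma}\label{pencil}
If $A$ is $(r_a,\eps)$-close and $-B$ is $(r_b,\eps)$-close, then $A-\delta B$ is $(r_a+r_b,\eps)$-close for every $\delta\ge0$. The same holds for concave closeness.
\end{lemma}
\begin{prf}
Let $A=L+E$ and $-B=L'+E'$, with scale vectors $\sigma$ and $\sigma'$. The matrix $L+\delta L'$ has rank at most $r_a+r_b$ and diagonal entries $-(\sigma_i^2+\delta\sigma_i'^2)$. It is negative semidefinite if $L$ and $L'$ are. By the Cauchy-Schwarz inequality,
\[
|E_{ij}+\delta E'_{ij}|\le\eps(\sigma_i\sigma_j+\delta\sigma_i'\sigma_j')\le\eps\sqrt{\sigma_i^2+\delta\sigma_i'^2}\,\sqrt{\sigma_j^2+\delta\sigma_j'^2}.
\]
\end{prf}

\begin{theorem}\label{frac}
Fix $r_a$, $r_b$, $\eps$, $s$ and $\gamma$, and let $r=r_a+r_b\ge1$. Problem {\rm (P)} is polynomially solvable in each of the following cases.
\begin{enumerate}
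\item[(i)] $A$ and $-B$ are concavely $(r_a,\eps)$- and $(r_b,\eps)$-close, and $\eps<1/(\pi r)$.
\item[(ii)] $A$ and $-B$ are $(r_a,\eps)$- and $(r_b,\eps)$-close, and $\eps<1/(24r)$.
\item[(iii)] $A$ and $-B$ are concavely $(r_a,\eps)$- and $(r_b,\eps)$-close, $\eps<1$, and $|A_{ii}|\le\kappa|A_{jj}|$ and $|B_{ii}|\le\kappa|B_{jj}|$ for all $i,j$, where $\kappa=n^{O(1)}$.
\item[(iv)] $A$ and $-B$ are $(s,\gamma)$-attractive with unit weights.
\end{enumerate}
It is enough that the hypothesis holds after deleting the rows and columns of $O(\log n)$ given indices.
\end{theorem}
\begin{prf}
By Section 2.1, it suffices to solve (QP) for $Q=A-\delta B$ with $\delta\ge0$. Enumerate the $n^{O(1)}$ values of the exceptional variables. Each choice affects only the linear and constant terms of the remaining problem. Cases (i), (ii) and (iii) now follow from Lemma \ref{pencil} and Theorems \ref{main}, \ref{indef} and \ref{one}, respectively.

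In case (iv), Ramsey's theorem shows that any $4^s$ indices include $s$ with $A_{ij}\le-\gamma$ pairwise. Two of these also have $B_{ij}\ge\gamma$. So $(A-\delta B)/(1+\delta)$ is $(4^s,\gamma)$-attractive with unit weights, and Theorem \ref{attr} applies.
\end{prf}

Case (ii) with $\eps=0$ contains the classes of Propositions \ref{BN} and \ref{YX}. Taking a constant denominator and a large $\alpha$ transfers the hardness statements of Theorems \ref{one} and \ref{hard} to (P).

\section{Conclusion}
The fixed-rank cases of (QP) and (P) remain exactly solvable in polynomial time under arbitrary perturbations of constant relative size. In the concave case the threshold is $(1+O(1/r))/(\pi r)$, and it rises to exactly 1 when the diagonal entries are polynomially comparable. For hereditary classes with bounded entries, the threshold of (QP) is $\max\{t(\mathcal C),0\}$, whatever the rank. For indefinite $L$ we have determined only the order $1/r$, and the constant remains open. It also remains open whether Theorems \ref{main} and \ref{indef} hold with strongly polynomial algorithms.

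\end{document}
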